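# The Limits of Interleaving Macros over a Shared Reversible Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well optimal plans can be approximated when $k$ subproblems structured like Tower of Hanoi share one reversible variable. We assume unit costs, a goal that restores the shared variable, and that each value of this variable can be visited on a round trip of at most $t$ actions. Solving the subproblems one after another with macros takes polynomial time and achieves the ratio $k(t+1)/(k+t)$. We prove that this ratio is optimal for all constants $k,t\ge 2$, in two senses. Improving it by any constant is PSPACE-hard. Moreover, without any complexity assumption, there are problems of size $m^{O(1)}$ on which every macro plan that improves it by that constant has size greater than $2^{m-1}$. Both bounds hold even if all variables are reversible and have domains of constant size. The main tool is a gap theorem for the longest common subsequence of finite context-free languages.

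## 1. Introduction

Macros allow a planner to describe an exponentially long plan in polynomial space. Jonsson (2009) showed that they also make some such plans easy to find. His algorithm MacroPlanner is optimal for the class **IR** of inverted tree reducible problems. It runs in polynomial time when the goal is a full state and each pre-condition specifies the changed variable and all its ancestors, as in Tower of Hanoi.

Optimality is lost once several subproblems depend on one variable, such as the tool currently held by a robot. For this situation Jonsson introduced the classes **AR** and **AOR**, in which the shared variable is reversible. His algorithms for these classes make no attempt to let one change of tool serve several subproblems. His paper closes by observing that optimal plans would require interleaving the subplans, and it leaves room for tractability only when their number is constant.

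We ask how much of the benefit of interleaving can be obtained in that case. Consider a constant number $k$ of subproblems, each a chain of variables with fully specified pre-conditions, that share one reversible variable. Actions have unit cost, the goal restores the shared variable, and each of its values can be visited on a round trip of at most $t$ actions. A short argument shows that solving the subproblems one after another is within the factor

$$\rho(k,t)=\frac{k(t+1)}{k+t}$$

of optimal. This factor is $3/2$ for $k=t=2$, and it tends to $k$ as $t$ grows.

The answer is that, in the worst case, none of this factor can be recovered. For all constants $k,t\ge2$ and $\varepsilon>0$, it is PSPACE-hard even to estimate the optimal plan length within $\rho(k,t)-\varepsilon$. Unlimited running time does not help a planner that outputs macros: on some problems, every plan within $\rho(k,t)-\varepsilon$ of optimal needs a macro representation of superpolynomial size.

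Both results come from one construction, which may be of independent interest. We are given two non-recursive context-free grammars whose words all have the same length. For each constant $\theta>0$, we show that it is PSPACE-hard to tell whether they generate a common word, or whether no word of the first shares more than a $\theta$ fraction of its letters, as a subsequence, with a word of the second.

Section 2 fixes notation. Section 3 defines the class of problems, gives the algorithm and states the main theorems. Section 4 derives the lower bounds from results on grammars, whose proofs appear in the appendices. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Notation

A planning problem is a tuple $P=\langle V,init,goal,A\rangle$. Each variable $v\in V$ has a finite domain $D(v)$. A state assigns a value to every variable, and a partial state assigns values to some of them. An action $a\in A$ has two partial states, a pre-condition $pre(a)$ and a post-condition $post(a)$. It is applicable in states that agree with $pre(a)$, and it overwrites the state with $post(a)$. All actions in this paper are *unary*, i.e., they change one variable. A plan is an action sequence that leads from the state $init$ to a state agreeing with $goal$. We write $opt(P)$ for the length of a shortest plan.

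The *causal graph* has an edge from $w$ to $v\neq w$ if some action changes $v$ and has a pre-condition on $w$. Let $V_v$ consist of $v$ and its ancestors. The variable $v$ is *reversible* if, in the problem restricted to $V_v$, the initial state can be reached again from each reachable state. We refer to three classes of Jonsson (2009), all with acyclic causal graphs:

- In **IR**, the transitive reduction of the causal graph is an inverted tree.
- In **AR**, each variable is reversible.
- In **AOR**, each variable of outdegree greater than 1 in the transitive reduction is reversible.

A *macro* is a sequence of actions and previously defined macros. A *macro plan* is a list of macros, the last of which expands to a plan. Its *length* is the length of that plan, and its *size* is the total number of symbols in the definitions. Every plan can be written as a macro plan.

We use the following result (Jonsson, 2009, Theorems 3.3 and 3.5).

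**Theorem 2.1.** *Let $P\in\mathbf{IR}$. Assume that the goal is a full state and that each action changing a variable $v$ has a pre-condition on exactly $V_v$. Then MacroPlanner finds an optimal macro plan for $P$, or reports that there is no plan, in polynomial time.*

By a *grammar* we mean a non-recursive context-free grammar without empty right-hand sides. Its size is the total length of its rules. The *variety* of a derivation tree is the maximum, over nonterminals $X$, of the number of distinct subtrees with root $X$.

A *matching* of two words is a set of pairs of positions that is strictly increasing in both coordinates and pairs only equal letters. We write $\mathrm{lcs}(u,v)$ for the size of a largest matching, i.e., the length of a longest common subsequence. The reverse of a word $u$ is $\overleftarrow{u}$.

## 3. The Class TW(k, t)

**Definition 3.1.** *A planning problem belongs to $\mathbf{TW}(k,t)$ if its variables consist of a shared variable $r$ and $k$ disjoint, non-empty, linearly ordered sets called towers, and the following hold.*

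1. *Each action is unary, and each variable is changed by some action.*
2. *An action that changes $r$ has a pre-condition on $r$ alone. An action that changes a variable $v$ of a tower has a pre-condition on exactly $r$, $v$ and the variables below $v$ in that tower.*
3. *Each value of $r$ is visited by some sequence of at most $t$ actions that leads from $init(r)$ back to $init(r)$.*
4. *The goal is a full state, and $goal(r)=init(r)$.*

The transitive reduction of the causal graph consists of $k$ directed paths leaving $r$. Condition 3 makes $r$ reversible, so $\mathbf{TW}(k,t)\subseteq\mathbf{AOR}$. Let $P_i$ be the restriction of $P$ to $r$ and the $i$-th tower. Each $P_i$ satisfies the hypotheses of Theorem 2.1.

### 3.1 Plan Generation

Algorithm 1 solves the towers in turn. Each subplan leaves $r$ at its initial value, so the concatenation is a plan.

---

**Algorithm 1** SequentialPlanner($P$)

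1. For each $i=1,\dots,k$, let $M_i$ be an optimal macro for $P_i$ found by MacroPlanner.
2. If some $P_i$ has no plan, return "fail".
3. Return the macro $\langle M_1,\dots,M_k\rangle$.

---

### 3.2 Example

A robot has to solve $k$ copies of Tower of Hanoi with $m$ discs each. Moving a disc of size $j$ requires gripper $j$. The variable $r$ records the mounted gripper and is 0 when there is none. Mounting and removing a gripper take one action each, so $t=2$.

Let $N=2^m-1$. One puzzle requires $N$ disc moves. It also requires $N$ mountings, since consecutive moves of one disc can be merged. SequentialPlanner therefore uses $3kN$ actions. By making the corresponding move in every puzzle before changing gripper, the robot needs only $(k+2)N$ actions. The ratio between these lengths is exactly $\rho(k,2)$.

In this example the better plan is obvious and has a small macro representation. Our lower bounds give problems with almost the same ratio in which these properties fail.

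### 3.3 Theoretical Properties

**Theorem 3.2.** *For each $P\in\mathbf{TW}(k,t)$, SequentialPlanner runs in polynomial time. If $P$ is solvable it returns a macro plan of length at most $\rho(k,t)\,opt(P)$, and otherwise it returns "fail".*

*Proof.* A plan for $P$ restricts to a plan for each $P_i$. Completeness and the running time thus follow from Theorem 2.1.

Suppose an optimal plan has $b$ actions on $r$ and $a_i$ actions on tower $i$, and let $a=\sum_i a_i$. Restricting the plan gives $opt(P_i)\le a_i+b$. Giving each action of tower $i$ its own round trip gives $opt(P_i)\le(t+1)a_i$. The length $S=\sum_i opt(P_i)$ is therefore at most both $a+kb$ and $(t+1)a$. A weighted average of these bounds gives

$$S\le\frac{t+1}{k+t}(a+kb)+\frac{k-1}{k+t}(t+1)a=\rho(k,t)(a+b).\qquad\square$$

The next two theorems are our main results. In both, $k\ge2$, $t\ge2$ and the rational number $\varepsilon\in(0,1)$ are constants.

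**Theorem 3.3.** *Given a solvable problem $P\in\mathbf{TW}(k,t)$ and a number $B$ in binary, it is PSPACE-hard to distinguish between $opt(P)\le B$ and $opt(P)>(\rho(k,t)-\varepsilon)B$. This holds even if all variables are reversible and all domains have size $O(tk^4/\varepsilon^2)$.*

**Theorem 3.4.** *For each $m\ge1$ there is a solvable problem $Q_m\in\mathbf{TW}(k,t)$, of size polynomial in $m$, such that each macro plan of length at most $(\rho(k,t)-\varepsilon)\,opt(Q_m)$ has size greater than $2^{m-1}$. All variables of $Q_m$ are reversible and all domains have size $O(tk^4/\varepsilon^2)$.*

Both theorems are proved in Section 4. Since all variables are reversible, the problems belong to **AR** as well as **AOR**.

Theorem 3.3 also limits admissible heuristics. The value $S/\rho(k,t)$ always lies between $opt(P)/\rho(k,t)$ and $opt(P)$. Unless P = PSPACE, no lower bound on $opt(P)$ that is computable in polynomial time is always at least $opt(P)/(\rho(k,t)-\varepsilon)$ on this class.

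## 4. Towers and Grammars

A plan for one tower requests a sequence of values of $r$. Interleaving saves actions exactly where the sequences of different towers can be matched. We therefore first build sets of sequences that are hard to match, and then build towers that request them.

### 4.1 A Gap for Grammars

**Definition 4.1.** *A grammar is $n$-normal if each nonterminal is of one of two kinds. A leaf nonterminal has a single rule, whose right-hand side is a word of $n$ letters. An inner nonterminal $X$ only has rules $X\to YZ$, with $Y$ and $Z$ nonterminals. An $(n,N)$-system is a list $G_1,\dots,G_k$ of $n$-normal grammars with non-empty languages, in which every word has length $N$ and no two equal adjacent letters.*

In the next two theorems, $k\ge2$ and the rational number $\theta\in(0,1)$ are constants. The systems satisfy $16/\theta\le n<64/\theta$ and use an alphabet of $n^2$ letters.

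**Theorem 4.2.** *For each language $\Lambda$ in PSPACE, there is a polynomial-time algorithm that maps each input $x$ to an $(n,N)$-system with the following properties.*

1. *If $x\in\Lambda$, some word is generated by all $k$ grammars.*
2. *If $x\notin\Lambda$, then $\mathrm{lcs}(u,v)\le\theta N$ whenever $i\ne j$, $G_i$ generates $u$, and $G_j$ generates $v$.*

**Theorem 4.3.** *For each $m\ge1$ there is an $(n,N)$-system of size polynomial in $m$ with the following properties.*

1. *Some word is generated by all $k$ grammars.*
2. *We have $\mathrm{lcs}(u,v)\le\theta N$ whenever $i\neq j$, $G_i$ generates $u$ by a derivation tree of variety at most $2^{m-1}$, and $G_j$ generates $v$.*

The proofs appear in Appendix A and have two main steps. First, we write the game tree of an interactive proof as a word and divide the task of checking it between the grammars. An incorrect tree costs an inverse polynomial fraction of any matching.

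Second, we substitute the construction into itself polynomially many times, so that this fraction is lost again at each level. For the losses to accumulate, a disagreement at one level must prevent matches at all lower levels. A grammar of polynomial size cannot record all the choices made above a nonterminal, so we record a hash value instead. Each choice is followed by all hash functions of a small family, which makes collisions rare however the choices are made.

### 4.2 From Grammars to Planning Problems

**Lemma 4.4.** *Fix $t\ge2$. From an $(n,N)$-system $G_1,\dots,G_k$ over an alphabet $\Gamma$, one can construct in polynomial time a solvable problem $P\in\mathbf{TW}(k,t)$ with the following properties.*

1. *All variables are reversible, $|D(r)|=1+(t-1)|\Gamma|$, and all other domains have size at most $n+1$.*
2. *If the grammars generate a common word, then $opt(P)\le(t+k+7k/n)N$.*
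3. *For each macro plan for $P$ of size $s$ there are words $u_1,\dots,u_k$, with $u_i$ generated by $G_i$ by a derivation tree of variety at most $s$, such that the plan has length at least*
$$k(t+1)N-t\sum_{i<j}\mathrm{lcs}(u_i,u_j).$$

The proof appears in Appendix B. The delicate part is property 3. A plan may contain arbitrarily many useless actions, so we have to show that the derivations hidden in a compact plan are themselves compact.

### 4.3 The Lower Bounds

*Proof of Theorems 3.3 and 3.4.* Let $\theta=\varepsilon/k^2$. Apply Lemma 4.4 to the system of Theorem 4.2 or Theorem 4.3, respectively. The claims about reversibility and domain sizes follow from property 1. Let $B=(t+k+7k/n)N$. Since $7/n\le\theta$, we have $B\le(k+t)(1+\theta)N$. If the grammars generate a common word, then $opt(P)\le B$.

Suppose that the words obtained from a plan satisfy $\mathrm{lcs}(u_i,u_j)\le\theta N$ for all $i\ne j$. Then the plan has length at least $k(t+1)(1-k\theta/2)N$. Its length divided by $B$ is at least

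$$\rho(k,t)\,\frac{1-k\theta/2}{1+\theta}>\rho(k,t)(1-k\theta)\ge\rho(k,t)-\varepsilon,$$

where we used $k\ge2$ and $\rho(k,t)\le k$.

For the system of Theorem 4.2 with $x\notin\Lambda$, this applies to every plan, which proves Theorem 3.3. For the system of Theorem 4.3, it applies to every macro plan of size at most $2^{m-1}$, while $opt(P)\le B$. This proves Theorem 3.4. $\square$

The tower variables can be made binary at the cost of a longer round trip. Splitting each leaf rule into binary rules and single letters gives $n=1$ and does not decrease variety. Then $B=(t+8k)N$, and the ratio above exceeds $k-\varepsilon$ for each sufficiently large constant $t$.

## 5. Related Work

We discuss complexity results, work on macros and plan merging, and work on grammars.

### 5.1 Complexity Results

Strong inapproximability results are known for general propositional planning (P. Jonsson, 1999). Jonsson, Jonsson, and Lööw (2013) proved that plan existence remains PSPACE-complete for acyclic causal graphs. They also showed that if the domain transition graphs are strongly connected, plan existence becomes easy while bounded plan existence stays hard. Their result is the closest planning predecessor of Theorem 3.3. In our problems, however, a single variable of constant domain size joins as few as two subproblems that can each be solved optimally, and we determine the exact approximation threshold.

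Planning is also NP-hard for causal graphs that are forks (see Bäckström & Jonsson, 2013). There the number of subproblems is unbounded and each is a single variable.

### 5.2 Macros and Plan Merging

Foulser, Li, and Yang (1992) studied the merging of explicitly given plans, a problem closely related to shortest common supersequences. A constant number of explicit sequences can be merged optimally by dynamic programming. Our subplans are exponentially long, and the planner also has to choose them.

Bäckström and Jonsson (2012) established limits on compact plan representations, and Bäckström, Jonsson, and Jonsson (2014) separated macros from more expressive representations. Theorem 3.4 concerns a class in which small macro plans exist for all solvable problems. It identifies the plan quality at which they cease to exist.

### 5.3 Grammars and Subsequences

Nederhof and Satta (2004) proved that deciding whether two non-recursive grammars generate a common word is PSPACE-complete. Theorem 4.2 is a gap version of their result. Lohrey (2026) proved that subsequence testing is PSPACE-complete even when each grammar generates a single word. These are exact questions, on which the answer may turn on one letter among exponentially many. Ganesh, Kociumaka, Lincoln, and Saha (2022) gave approximation algorithms for distances between single compressed words.

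Several ingredients of our proofs have earlier sources:

- Interactive proofs were used for hardness of approximation by Condon, Feigenbaum, Lund, and Shor (1997), and for subsequence problems on explicit sets of strings by Chen, Goldwasser, Lyu, Rothblum, and Rubinstein (2019).
- Checking alternately reversed strings with two grammars goes back to Hartmanis (1967).
- Andoni, Krauthgamer, and Onak (2010) used recursive substitution to amplify edit distance.
- Tagging the values of a polynomial with their evaluation points is standard in deletion codes (Guruswami & Wang, 2017).
- Charging a factor to the lowest rule that contains it is standard in grammar compression (Charikar et al., 2005).

To our knowledge, the amplification in Lemma A.2, which keeps the grammars polynomial although choices are made adaptively at every level, is new.

## 6. Conclusion

We have determined the approximation threshold for a constant number of towers that share a reversible variable. On $\mathbf{TW}(k,t)$ with $k,t\ge2$, solving the towers in turn achieves the ratio $k(t+1)/(k+t)$. No polynomial-time algorithm improves this by a constant unless P = PSPACE, and macro plans of polynomial size cannot do so at all.

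Two questions remain. The domain of the shared variable in our construction grows as $\varepsilon$ decreases, and we do not know the threshold for a fixed small domain. We also do not know whether the lower bounds hold when every action can be undone by a single action, as in Tower of Hanoi itself.

## Appendix A. Proof of Theorems 4.2 and 4.3

A Boolean circuit $C$ with $2m$ inputs defines a game with $m$ rounds. In each round a prover chooses a bit, and then a fair coin is tossed in public. The prover wins if $C$ accepts the resulting transcript of $2m$ bits.

We use IP = PSPACE (Lund, Fortnow, Karloff, & Nisan, 1992; Shamir, 1992), with public coins and perfect completeness, in the following form. For each $\Lambda$ in PSPACE there is a polynomial-time map from inputs $x$ to circuits $C$. If $x\in\Lambda$, some strategy always wins. If $x\notin\Lambda$, each strategy wins with probability at most $1/2$. We may assume that $C$ is satisfiable: start from error $1/4$, and also accept whenever the first two coins are 0.

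The first lemma gives an inverse polynomial gap.

**Lemma A.1.** *From a satisfiable circuit $C$ with $2m$ inputs one can construct in polynomial time grammars $H_1,\dots,H_k$ and a number $\alpha\in(0,1)$, with $1/\alpha$ polynomially bounded. All right-hand sides have at least two symbols, and each $H_i$ generates a non-empty language $L_i\subseteq\Sigma^T$, for a common alphabet $\Sigma$ and length $T$. Some words of each $L_i$ can be designated as faulty so that the following hold.*

1. *If the prover can always win, then $L_1\cap\dots\cap L_k\ne\emptyset$.*
2. *If $y\in L_i$ is faulty and $y'\in L_j$ with $j\ne i$, then $\mathrm{lcs}(y,y')\le(1-\alpha)T$.*
3. *If $y\in L_i$ is not faulty, then the prover can win with probability greater than $1/2$, and each derivation tree of $y$ has variety greater than $2^{m-1}$.*

*Proof.* Consider the complete binary tree of depth $m$, whose root-to-leaf paths represent the outcomes of the coins.

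*Records.* A record is a bit string $\zeta=z\,z^0z^1w$. The fields $z,z^0,z^1$ have $2m$ bits each, and $w$ has one bit for each gate of $C$, padded to at least two bits. For each depth $\ell$ we define a CNF formula $\varphi_\ell$ on records. For $\ell<m$ it states that

- $z^0$ and $z^1$ agree with $z$ on the first $2\ell$ bits,
- $z^0$ and $z^1$ agree with each other on bit $2\ell+1$, and
- bit $2\ell+2$ of $z^c$ equals $c$, for $c=0,1$.

The formula $\varphi_m$ states that $w$ lists the gate values of $C$ on input $z$ and that $C$ accepts. All these formulas are satisfiable. By repeating clauses, we give them the same number $q\ge2$ of clauses.

*Sheets.* A sheet is a bit string $B_1\cdots B_{2q}$, where each $B_i$ has the length of a record. Let $g$ be the length of a sheet. Its *input* is the field $z$ of $B_1$, and its *outputs* are the fields $z^0,z^1$ of $\overleftarrow{B_{2q}}$.

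A sheet at depth $\ell$ is *checked* if, for each $i\le q$, we have $B_{2i}=\overleftarrow{B_{2i-1}}$ and $B_{2i-1}$ satisfies clause $i$ of $\varphi_\ell$. It is *linked* if $B_{2i+1}=\overleftarrow{B_{2i}}$ for each $i<q$. A sheet is both checked and linked if and only if it equals $(\zeta\overleftarrow{\zeta})^q$ for a record $\zeta$ that satisfies $\varphi_\ell$.

*Words.* We encode an assignment of sheets to the nodes by listing the sheets in preorder. If bit $j$ of a sheet at depth $\ell$ equals $\beta$, we write it as $2^{m-\ell}$ copies of the letter $(\ell,j,\beta)$. Each depth contributes $g2^m$ letters, so the word has length $T_0=(m+1)g2^m$.

Let $K$ be the set of words in which all sheets are checked. Let $J$ be the set of words in which all sheets are linked and, at each internal node, output $z^c$ equals the input of child $c$ for $c=0,1$. Both sets are non-empty.

*Grammars.* The repetitions of a letter are generated by repeated doubling, so we describe the grammars in terms of bits. A string and its reverse are generated from the outside in, with a nonterminal for each position. For $K$, the nonterminal also records whether the relevant clause has been satisfied so far. A subtree at depth $\ell<m$ is then a checked sheet followed by two subtrees at depth $\ell+1$.

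For $J$, let $Y_\ell$ generate a subtree at depth $\ell$ with the input of its root omitted. No constraint inside the subtree involves that input. For $\ell<m$, the string to be generated has the form

$$F\;(B_2B_3)\cdots(B_{2q-2}B_{2q-1})\;F'\;\overleftarrow{z^1}\,\Big(\overleftarrow{z^0}\,F''\,z^0\Big)\,Y_{\ell+1}\;z^1\;Y_{\ell+1}.$$

Here $F$ is the rest of $B_1$, and $B_{2q}=F'\overleftarrow{z^1}\,\overleftarrow{z^0}F''$. The strings $F,F',F''$ are unconstrained. All mirrored pairs in this expression are nested or disjoint, so polynomially many rules suffice. The nonterminal $Y_m$ generates a linked sheet without its input. The start symbol generates $2m$ arbitrary bits followed by $Y_0$. Each unconstrained string has at least two bits, so all rules can be given at least two symbols.

Let $L_i$ consist of the concatenations of $k$ sections, written in disjoint copies of the alphabet, with section $i$ in $J$ and all other sections in $K$. Thus $T=kT_0$. A word of $L_i$ is *faulty* if, at some depth of section $i$, at least a fraction $1/(2(m+1))$ of the sheets are not checked. Let

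$$\alpha=\frac1{4kg(m+1)^2}.$$

*Property 1.* Take a strategy that always wins. Give each node the record containing its transcript and those of its children, padded with zeros, and at a leaf the gate values. The sheets $(\zeta\overleftarrow{\zeta})^q$ form a word of $J\cap K$. We use this word in every section.

*Property 2.* Consider section $i$ and a depth $\ell$ that makes $y$ faulty. Let $u$ and $u'$ be the words formed by the sheets of $y$ and $y'$ at that depth, with each bit written once instead of $2^{m-\ell}$ times. Both have length $g2^\ell$, and all sheets of $u'$ are checked. Take a largest matching, and suppose that it leaves $e$ letters of each word unmatched.

An unchecked sheet of $u$ cannot be matched with $g$ consecutive letters of $u'$. Those letters would carry the indices $1,\dots,g$ and so form a checked sheet equal to it. Hence the sheet contains an unmatched letter, or else an unmatched letter of $u'$ lies between the partners of its first and last letters. Different sheets give different unmatched letters, so $2e\ge2^\ell/(2(m+1))$.

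Repeating each letter of two words $\lambda$ times multiplies their lcs by at most $\lambda$, because every $\lambda$-th pair of a matching gives a matching of the original words. At least $2^{m-\ell}e\ge2^m/(4(m+1))=\alpha T$ letters of $y$ are therefore unmatched in any matching with $y'$. Here we use that letters from different depths or sections are different.

*Property 3.* If $y$ is not faulty, a union bound over the depths shows that more than half of the root-to-leaf paths in section $i$ contain only checked sheets. Let the prover, at a node of depth $\ell$, play bit $2\ell+1$ of its output $z^0$. On a path of checked sheets, induction on $\ell$ shows that the first $2\ell$ bits of the input at depth $\ell$ are the transcript so far. The record at the leaf satisfies $\varphi_m$, so the prover wins on this path.

The leaves of these paths have different transcripts, and hence different strings $B_2$. Thus $Y_m$ derives more than $2^{m-1}$ distinct words in any derivation of $y$. $\square$

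We now amplify the gap. Let $p\ge\max\{3,|\Sigma|\}$ be a prime. A *color* is an element of $\mathbb F_p^2$, and a *label* is a pair $(c,\sigma)$ of a color and a letter of $\Sigma$. There are at most $p^3$ labels, so we can assign them distinct polynomials $f_{c,\sigma}$ of degree at most 2 over $\mathbb F_p$.

For a language $L\subseteq\Sigma^T$ we define the following words, whose letters are colors.

- A *$0$-block* of color $c$ is the letter $c$.
- For $d\ge1$, a *$d$-group* with label $(c,\sigma)$ is a concatenation of $(d-1)$-blocks of colors $(h,f_{c,\sigma}(h))$, for $h=0,\dots,p-1$ in this order.
- For $d\ge1$, a *$d$-block* of color $c$ is a concatenation of $d$-groups with labels $(c,y_1),\dots,(c,y_T)$, for some $y\in L$. We call $y$ the *pattern* of the block.

Different blocks may use different patterns. A $d$-block has length $N_d=(pT)^d$.

**Lemma A.2.** *Let $u$ and $v$ be $R$-blocks, possibly for different languages. Assume that $\mathrm{lcs}(y,y')\le(1-\alpha)T$ for each pattern $y$ used in $u$ and each pattern $y'$ used in $v$. Then*

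$$\mathrm{lcs}(u,v)\le\Big(\big(1-\alpha+2/p\big)^R+4R/p\Big)N_R.$$

*Proof.* Fix a matching. It *touches* a pair of factors, one of $u$ and one of $v$, if it matches a letter of the first with a letter of the second. If both words are cut into $M$ pieces, the touched pairs of pieces form a chain in the coordinatewise order, so there are fewer than $2M$ of them.

A *collision* at level $d$ is a touched pair of $(d-1)$-blocks of equal color whose enclosing $d$-groups have different labels. Equal colors require the same $h$, and two distinct polynomials of degree at most 2 agree in at most two points. Each touched pair of $d$-groups thus contains at most two collisions. There are fewer than $2N_R/(pN_{d-1})$ touched pairs of $d$-groups, and each collision contains at most $N_{d-1}$ matched pairs. Summing over $d$, at most $4RN_R/p$ matched pairs lie in collisions.

Remove these pairs from the matching. For each remaining pair, the enclosing blocks have equal colors and the enclosing groups have equal labels at every level. Indeed, the 0-blocks are equal letters. Equal colors of the $(d-1)$-blocks imply equal labels of the $d$-groups, since the pair lies in no collision. Equal labels in turn imply equal colors of the $d$-blocks.

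From now on, "touched" refers to the remaining matching. Consider a touched pair of $d$-blocks with patterns $y$ and $y'$. In each of them, number the $(d-1)$-blocks from $0$ to $pT-1$. The touched pairs of $(d-1)$-blocks form a chain of pairs $(a,a')$. Equality of colors gives $a\equiv a'\pmod p$.

If a step of this chain leaves one coordinate unchanged, it increases the other by at least $p$. There are at most $2T$ such steps. Deleting the later endpoint of each leaves a chain that is strictly increasing in both coordinates. For each residue $h$, its members with $a\equiv h$ lie in strictly increasing pairs of groups with equal labels. They therefore define a matching of $y$ and $y'$, and there are at most $(1-\alpha)T$ of them.

Each touched pair of $d$-blocks thus contains at most $p(1-\alpha)T+2T=(1-\alpha+2/p)pT$ touched pairs of $(d-1)$-blocks. There is one pair of $R$-blocks, and the touched pairs of 0-blocks are the remaining matched pairs. Their number is at most $(1-\alpha+2/p)^RN_R$. $\square$

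The same encoding reduces the alphabet. Given a prime $p\geq3$ and an alphabet of at most $p^3$ letters, assign the letters distinct polynomials $f_\sigma$ of degree at most 2 over $\mathbb F_p$. Let $\mu_p$ replace each letter $\sigma$ by the word $(0,f_\sigma(0))\cdots(p-1,f_\sigma(p-1))$.

**Lemma A.3.** *If $u$ and $v$ have length $M$, then $\mathrm{lcs}(\mu_p(u),\mu_p(v))\le p\cdot\mathrm{lcs}(u,v)+4M$.*

*Proof.* Fix a matching. For each $h$, the matched pairs with first component $h$ that lie in images of equal letters give a matching of $u$ and $v$. Fewer than $2M$ pairs of images are touched, and the images of two different letters contain at most two matched pairs. $\square$

We can now prove the two theorems. Apply Lemma A.1 to a satisfiable circuit $C$, and choose the parameters as follows.

- Let $R=\lceil8/(\alpha\theta)\rceil$.
- Let $a$ be the least integer with $2^a\ge16/\theta$.
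- Let $b$ be the least integer greater than $a$ with $2^b\ge\max\{|\Sigma|,16R/\theta\}$.
- For $a\le j\le b$, let $p_j$ be a prime with $2^j\le p_j<2^{j+1}$, which exists by Bertrand's postulate.

Since $a\ge4$, we have $p_{j+1}^2<2^{2j+4}\le p_j^3$ for $a\le j<b$.

The words of $G_i$ are obtained from the $R$-blocks of color $(0,0)$ for $L_i$, with $p=p_b$, by applying $\mu_{p_{b-1}},\dots,\mu_{p_a}$ in this order. They have a common length $N$ and use $n^2$ letters, where $n=p_a$ satisfies $16/\theta\le n<64/\theta$. Adjacent letters differ in their first components.

To generate the blocks, take one copy of $H_i$ for each level $d$ and color $c$. In this copy, replace each letter $\sigma$ by a nonterminal for the $d$-groups with label $(c,\sigma)$. Each substitution $\mu_{p_j}$ adds one nonterminal and one rule per letter. The nonterminals of the last substitution are the leaf nonterminals. All other right-hand sides consist of at least two nonterminals, and we split them into binary rules using fresh nonterminals. Since $R$ and $p_b$ are polynomially bounded, this yields an $(n,N)$-system in polynomial time.

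If the prover can always win, we use one word of $L_1\cap\dots\cap L_k$ as every pattern and obtain a word common to all $G_i$.

Now let $G_i$ generate $u$ and $G_j$ generate $v$, with $i\ne j$, and suppose that all patterns in the derivation of $u$ are faulty. By Lemma A.1, the underlying $R$-blocks satisfy the hypothesis of Lemma A.2. Since $2/p_b\le\alpha/2$, their lcs divided by their length is at most

$$(1-\alpha/2)^R+\frac{4R}{p_b}\le\frac{2}{\alpha R}+\frac\theta4\le\frac\theta2.$$

By Lemma A.3, the substitutions increase this fraction by at most $\sum_{j\ge a}4/2^j\le\theta/2$. Hence $\mathrm{lcs}(u,v)\le\theta N$.

For Theorem 4.2, let $C$ be the circuit for $x$. If $x\in\Lambda$, the prover can always win. If $x\notin\Lambda$, every pattern is faulty by property 3 of Lemma A.1.

For Theorem 4.3, let $C$ accept all transcripts of $2m$ bits, so that the prover always wins. Suppose that a derivation in $G_i$ uses a pattern that is not faulty. This pattern is derived within one copy of $H_i$. By property 3 of Lemma A.1, some nonterminal of that copy is the root of more than $2^{m-1}$ distinct subtrees. A derivation of variety at most $2^{m-1}$ therefore uses only faulty patterns. $\square$

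## Appendix B. Proof of Lemma 4.4

The transitions of $r$ form one directed cycle of length $t$ for each letter of $\Gamma$. The cycles share the value $0=init(r)=goal(r)$ and are otherwise disjoint. We identify each letter with the first value after 0 on its cycle.

Tower $i$ has one variable for each nonterminal of $G_i$. The domain is $\{0,\dots,n\}$ for a leaf nonterminal and $\{0,1\}$ for an inner nonterminal. Each rule $X\to YZ$ has two further binary variables $b$ and $b'$ of its own. Since the grammar is non-recursive, we can order the tower so that $Y,Z<b<b'<X$ for each rule.

A variable is *on* if it has its largest value. Initially all tower variables are 0. In the goal, the start symbols are on and all other tower variables are 0. For an action on $v$, the pre-condition *below $=S$* means that the variables in $S$ are on and all other tower variables below $v$ are 0. The actions are as follows.

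| Introduced for | Change | Further pre-condition |
|---|---|---|
| leaf rule $X\to\sigma_1\cdots\sigma_n$ and $1\le j\le n$ | $X$ from $j-1$ to $j$ | below $=\emptyset$ and $r=\sigma_j$ |
| rule $X\to YZ$ | $b$ from 0 to 1 | below $=\{Y\}$ |
| rule $X\to YZ$ | $b'$ from 0 to 1 | below $=\{b\}$ |
| rule $X\to YZ$ | $X$ from 0 to 1 | below $=\{Z,b'\}$ |
| tower variable $v$ and value $j\ne0$ | $v$ from $j$ to 0 | below $=\emptyset$ |

We call the actions of the first row *requests*, and those of the last row *resets*. Each tower action other than a request is included once for every value of $r$. The problem belongs to $\mathbf{TW}(k,t)$.

**Property 1.** From any state we can return to the initial state by resetting the nonzero variables from the bottom up and completing the current cycle of $r$. The same works in each restriction to $V_v$, so all variables are reversible. The domain sizes are as stated.

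**Property 2.** A derivation tree with root $X$ gives an action sequence that starts with all variables up to $X$ at 0, and ends with $X$ on and the lower variables at 0. For a leaf nonterminal, the sequence consists of its $n$ requests. For a rule $X\to YZ$, it is:

1. Run the sequence for $Y$.
2. Turn on $b$, reset $Y$, turn on $b'$, and reset $b$.
3. Run the sequence for $Z$.
4. Turn on $X$, reset $Z$, and reset $b'$.

The requests spell the derived word. A complete derivation has $N/n$ occurrences of leaf nonterminals and fewer than $N/n$ occurrences of inner nonterminals. Its sequence thus has at most $N+7N/n$ actions. Moving $r$ as needed shows that $P$ is solvable.

If all towers derive the same word, $r$ traverses one cycle for each of its $N$ letters. When $r$ reaches that letter, each tower makes its request and continues until just before its next request. The total length is at most $tN+k(N+7N/n)$.

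**Property 3.** Fix a plan and one tower. Consider an action of the plan that turns on a nonterminal $X$. Its *span* is the factor of the plan that ends with this action and starts in the last preceding state in which all tower variables up to $X$ are 0. A span contains no reset of $X$, since such a reset leaves all those variables at 0.

We associate a derivation tree with root $X$ to each span, by induction on the order of the tower. The tree will depend only on the span as an action sequence, and its word will be spelled by a subsequence of the requests in the span.

If $X$ is a leaf nonterminal, the span contains its $n$ requests in order, and we take its only derivation tree.

Otherwise, the last action identifies a rule $X\to YZ$ with variables $b$ and $b'$. All variables up to $X$ are 0 at the start of the span. Working backwards through the pre-conditions, we find inside the span

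- the last action that turns on $b'$,
- the last action before that one that turns on $b$, and
- the last action before that one that turns on $Y$.

The span of the third action lies inside the span of $X$ and ends before the first action. Immediately after the first action, all variables up to $Z$ are 0, whereas $Z$ is on at the end. Hence the span of the last action that turns on $Z$ lies after the first action. We have found disjoint spans for $Y$ and $Z$, in this order, and we join their trees by the rule $X\to YZ$. The span of $X$ determines the values of all variables up to $X$ throughout, so it determines all these choices.

The plan turns on the start symbol of each tower $i$. We take the tree of such an action, and let $u_i$ be its word.

We next bound the variety of this tree when the plan is given by macros of size $s$. A leaf nonterminal has only one tree, so let $X$ be inner. A span for $X$ has at least two actions, and only the last one changes $X$. Take the lowest occurrence of a macro whose expansion contains the span. The span crosses a boundary between two consecutive symbols in the definition of that macro.

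This boundary determines the span. The span ends at the first action on $X$ after the boundary in the expansion of the macro. The pre-condition of this action specifies all variables up to $X$. Every action specifies the previous value of the variable it changes, so we can trace these variables backwards until all are 0, which locates the start. The definitions contain at most $s$ boundaries. There are therefore at most $s$ distinct spans for $X$, and at most $s$ distinct subtrees with root $X$.

It remains to bound the length of the plan. The actions on $r$ divide into complete traversals of cycles, each with $t$ actions. Let $E_i$ be the set of traversals during which the $N$ requests spelling $u_i$ are made. All requests made during one traversal are for the same letter, and adjacent letters of $u_i$ differ, so $|E_i|=N$. The traversals in $E_i\cap E_j$ spell a common subsequence of $u_i$ and $u_j$. Consequently,

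$$\Big|\bigcup_iE_i\Big|\ge kN-\sum_{i<j}\mathrm{lcs}(u_i,u_j).$$

The plan contains $t$ actions for each of these traversals, and at least $kN$ requests. This gives the bound in property 3. $\square$
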